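\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Uc}{\boldsymbol{u}}
\newcommand{\Co}{\boldsymbol{c}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Cert}{\mathit{Cert}}
\newcommand{\In}{\mathit{In}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}
\title{When Is Partial Function Synthesis with Uncomputable Symbols Complete?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial function synthesis asks for a recursion-free program together with a precondition that describes exactly the inputs on which a specification can be met.
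Hozzov\'a and Bj{\o}rner gave an algorithm for this task in the presence of uncomputable symbols, with completeness for theories that eliminate quantifiers.
Quantifier elimination is lost once programs may call uninterpreted functions.
We determine when there is still a complete algorithm, that is, one which returns a solution whenever a solution exists.
For a decidable background structure that effectively eliminates the quantifiers ``there is'' and ``there are infinitely many'', such an algorithm exists if and only if the structure is uniformly finite.
Thus one exists for uninterpreted functions with linear or non-linear real arithmetic, although the solutions are not recursively enumerable there, and none exists with linear integer arithmetic.
For linear real arithmetic, our algorithm halts exactly when there is a weakest realizable precondition, which is always so if each input admits finitely many outputs.
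For specifications with unique outputs, completeness over the reals extends to arbitrary first-order quantification.
\end{abstract}

\section{Introduction}

A program synthesizer turns a logical description of an input/output relation into code that is correct by construction.
Many natural specifications cannot be met on every input.
The synthesizer should then also say on which inputs its program works, and this set should be as large as the specification allows.

Hozzov\'a and Bj{\o}rner~\cite{HB25} formalized this task for recursion-free programs and specifications with \emph{uncomputable} symbols~\cite{HKNV23}, which the program must not mention.
Their algorithm collects guarded cases until the guards cover every input that has an admissible output.
They prove it correct provided that it terminates, and note that it is complete for theories with quantifier elimination.
This leaves open completeness for the theories that the algorithm mainly targets, where programs combine arithmetic with uninterpreted functions.
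Since then, Hajdu et al.~\cite{HHKW26} have given a superposition calculus that finds a program whenever one exists.
Their result concerns total functions in pure first-order logic, so it involves neither preconditions nor arithmetic.

With both present, the difficulty is knowing when to stop.
To confirm that a precondition covers all solvable inputs, one has to refute a universal formula with uninterpreted functions, and over the reals this is not semi-decidable.
We avoid that check.
A run of a program reads only finitely many function values, so it can serve only those inputs on which finitely many values already guarantee the specification.
Over the reals we bound the number of values needed, and the stopping test becomes a single quantifier-free query.
Over the integers we show that no algorithm of any kind is complete.

\paragraph*{Contributions}
We add uninterpreted functions to a background structure that is \emph{effective} (Definition~\ref{def:effective}), as are linear integer, linear real and non-linear real arithmetic (LIA, LRA, NRA).
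\begin{enumerate}
\item We prove that a complete algorithm for partial function synthesis exists exactly when the structure is \emph{uniformly finite} (Theorem~\ref{thm:main}).
This covers LRA and NRA.
For LRA our algorithm also finds a weakest precondition whenever there is one, even if no solution in the sense of~\cite{HB25} exists (Sections~\ref{sec:synthesis} and~\ref{sec:projection}).
\item For LRA and for pure equality, we show that the algorithm halts on every specification with \emph{finitely many outputs} per input.
For \emph{unique} outputs over LRA or NRA, we obtain completeness for all first-order specifications (Section~\ref{sec:unique}).
\item We show that completeness fails for LIA already with one unary predicate and one uncomputable constant.
Over the reals, a complete algorithm can neither always halt nor halt only on solvable problems (Section~\ref{sec:limits}).
\end{enumerate}
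The results concern what algorithms can achieve in principle. We do not report an implementation.

\section{Preliminaries}\label{sec:prelim}

We fix a \emph{background structure} $\A$ with finitely many sorts, one of them Boolean, so that predicates are functions.
Formulas may use the symbols of $\A$ and finitely many \emph{uninterpreted} symbols, including constants.
A formula is \emph{valid} if it holds in every expansion of $\A$ under every assignment.
Hence arithmetic has its standard meaning, as in SMT-LIB.
An \emph{$\A$-formula} has no uninterpreted symbols, and \emph{definable} means definable by an $\A$-formula with parameters.
We write $\simeq$ for the equality predicate and $[n]$ for $\{1,\dots,n\}$.
A single letter may denote a tuple.
The quantifier $\exists^\infty$ reads ``there are infinitely many''.

\begin{Definition}[Effective, Uniformly Finite]\label{def:effective}
The structure $\A$ is \emph{effective} if its theory is decidable and some algorithm converts each $\A$-formula, possibly containing $\exists^\infty$, into an equivalent quantifier-free one.
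It is \emph{uniformly finite} if for every $\A$-formula $\theta(x;z)$, with $x$ a single variable, one number bounds the size of all those sets $\{x \mid \theta(x;c)\}$ that are finite.
\end{Definition}

\emph{Throughout the paper $\A$ is effective.}
A set of tuples is finite iff its coordinate projections are, so both notions carry over to tuples $x$.
If $\A$ is uniformly finite, a bound for $\theta$ can be computed: try $B=0,1,\dots$ until the sentence ``for all $z$, if $\theta$ has more than $B$ solutions then it has infinitely many'' is true.

\begin{example}
LRA and NRA, with rational constants, are decidable and eliminate quantifiers~\cite{Tarski51}.
A definable set of reals is infinite iff it contains an interval, so both are effective.
A finite solution set consists of roots of those polynomials of the formula that do not vanish identically, so both are uniformly finite.
A countably infinite set with equality alone is also effective and uniformly finite.
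LIA, with division and remainder by constants, is effective, because a set of integers is infinite iff it is unbounded.
The intervals $0\le x\le z$ show that it is not uniformly finite.
\end{example}

Ackermann's reduction~\cite{Ackermann54} turns a quantifier-free formula into an equisatisfiable $\A$-formula.
It replaces applications of uninterpreted symbols by new variables and adds the congruence conditions between them.
Quantifier-free satisfiability is therefore decidable.

A \emph{program} is a list $C_1\to r_1\mid\dots\mid C_k\to r_k$ of quantifier-free conditions and tuples of terms.
It returns the first $r_i$ whose condition holds, and $r_k$ if none does.
The empty list $\epsilon$ stands for some fixed tuple of terms.

\section{Complete Synthesis of Partial Functions}\label{sec:synthesis}

\subsection{Specifications and Solutions}

Following~\cite{HB25}, a \emph{synthesis problem} $\langle\Phi,\Uc,y\rangle$ consists of a quantifier-free formula $\Phi[y]$, a tuple $y$ of output variables, and a set $\Uc$ of uninterpreted symbols of any arity, the \emph{uncomputables}.
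The remaining uninterpreted symbols form the set $\Co$ of \emph{computable symbols}.
A variable-free term, formula or program is \emph{computable} if it uses only $\Co$ and the symbols of $\A$.
We assume that each output sort has a computable term.
An \emph{interpretation} $\I$ gives meaning to $\Co$ and plays the role of the input.
The inputs that have an admissible output are those satisfying
\[
\Dom := \exists y.\forall\Uc.\,\Phi .
\]

\begin{Definition}[Solutions]\label{def:solution}
A pair $\pair{C}{R}$ of a computable quantifier-free formula and a computable program is \emph{sound} if $C\imp\Phi[R]$ is valid.
A sound pair is
\begin{enumerate}
\item a \emph{maximal solution} if $\Dom\imp C$ is valid;
\item \emph{optimal} if $C'\imp C$ is valid for every sound $\pair{C'}{R'}$.
\end{enumerate}
An algorithm is \emph{complete} if it returns a maximal solution for every problem that has one.
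\end{Definition}

Maximal solutions are the solutions of~\cite{HB25}, and total synthesis is the case of a valid $C$.
The condition of a sound pair implies $\Dom$.
So maximal solutions are optimal, and if a maximal solution exists, then every optimal pair is one.
Our main result is the following.

\begin{Theorem}\label{thm:main}
Let $\A$ be effective.
There is a complete algorithm for the synthesis problems over $\A$ with uninterpreted functions if and only if $\A$ is uniformly finite.
\end{Theorem}

Sufficiency follows from Propositions~\ref{prop:algorithm} and~\ref{prop:bound}, and necessity is Proposition~\ref{prop:lower}.
The next example shows why the algorithm should not try to prove $\Dom\imp C$.

\begin{example}\label{ex:archimedes}
Over LRA, let $\Uc=\{u\}$ and let $\Phi$ be
\[
y\simeq a\land\Big(q(a)\lor\big(p(0)\land(p(u)\imp p(u{+}1)\land u\le a)\big)\Big).
\]
The second disjunct cannot hold for all $u$, since no real $a$ bounds the natural numbers.
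Thus $\pair{q(a)}{a}$ is a maximal solution.
Yet $\forall u.\Phi\land\neg q(a)$ is satisfiable over a non-Archimedean elementary extension of the reals.
Hence no finite set of instances for $u$ refutes it.
\end{example}

\subsection{Certificates}

An \emph{entry} has the form $f(a)\mapsto v$, where $f\in\Co$, $a$ is a tuple of elements of $\A$ (empty for a constant), and $v$ is an element.
Two entries \emph{clash} if they have the same left side and different values.
A \emph{table} is a finite set of entries without a clash.
We identify an interpretation with the set of all its entries.

\begin{Definition}[Certificate]
A table $\sigma$ is a \emph{certificate} for a value $e$ of $y$ if every $\I\supseteq\sigma$ satisfies $\forall\Uc.\Phi[e]$.
A number $K$ is a \emph{certificate bound} for the problem if every $\I$ that contains a certificate for some $e$ contains one for $e$ with at most $K$ entries.
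\end{Definition}

Let $L$ be a finite set of terms without uncomputables, possibly containing variables other than $y$.
Given $\I$ and values for the variables, each member $h(r)$ of $L$ with $h\in\Co$ determines the entry of $\I$ for $h$ at the value of $r$.
These entries form the table $\I|L$.
In Section~\ref{sec:universal} we compute a quantifier-free \emph{projection} $\pi_L[y]$, without uncomputables, such that
\begin{equation}\label{eq:pi}
\I\models\pi_L[e]\quad\text{iff}\quad \I|L\text{ is a certificate for }e .
\end{equation}
In particular $\pi_L[y]\imp\Phi[y]$ is valid.
These projections capture all sound pairs.

\begin{Lemma}\label{lem:capture}
Let $\pair{C}{R}$ be sound, and let $T$ be a finite set of computable terms that contains all terms and subterms of $C$ and $R$.
Then $C\imp\bigvee_t\pi_T[t]$ is valid, where $t$ ranges over the tuples from $T$ of the sort of $y$.
\end{Lemma}

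\begin{proof}
Let $\I\models C$, and let $R$ select $t$ in $\I$, with value $e$.
By induction on terms, every $\I'\supseteq\I|T$ evaluates the terms of $C$ and $R$ as $\I$ does.
So $\I'\models C$, and $R$ returns $e$ in $\I'$.
By soundness, $\I'\models\forall\Uc.\Phi[e]$.
Thus $\I|T$ is a certificate for $e$.
\end{proof}

Now let $K$ be a certificate bound.
Let $L$ consist of the terms $h(b_{h,j})$ for $h\in\Co$ and $j\in[K]$, where the $b_{h,j}$ are tuples of fresh variables.
Put $\Psi[y,b]:=\pi_L[y]$.
A table that includes a certificate is itself a certificate, so
\begin{equation}\label{eq:psi}
\I\models\exists b.\Psi[e,b]\quad\text{iff}\quad\I\text{ contains a certificate for }e .
\end{equation}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} keeps the outer loop of~\cite{HB25}, which extends $C$ and $R$ case by case.
It stops on a query about $\Psi$ rather than about $\forall\Uc.\Phi$.
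Its cases come from an enumeration of all computable terms, with repetitions allowed, in which each term follows its proper subterms.

\begin{algorithm}
Input: a problem $\langle\Phi,\Uc,y\rangle$ and a certificate bound $K$ for it (see Proposition~\ref{prop:bound}).
\begin{enumerate}
\item Construct $\Psi$. Set $T:=\emptyset$, $C:=\bot$, $R:=\epsilon$.
\item If $\Psi\land\neg C$ is unsatisfiable, return $\pair{C}{R}$.
\item Add the next term of the enumeration to $T$.
\item For each tuple $t$ from $T$ of the sort of $y$: if $\pi_T[t]\land\neg C$ is satisfiable, set $C:=C\lor\pi_T[t]$ and append $\pi_T[t]\to t$ to $R$.
\item Go to step 2.
\end{enumerate}
\caption{Synthesis with a Certificate Bound}\label{alg:main}
\end{algorithm}

We say that $\A$ \emph{has enough numerals} if every satisfiable $\A$-formula is satisfied by values of variable-free terms of $\A$.
This holds for LRA, where satisfiable formulas have rational solutions.

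\begin{Proposition}[Correctness and Completeness]\label{prop:algorithm}
Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item If it halts, it returns an optimal pair.
\item It halts if $\Psi\imp C_0$ is valid for some sound $\pair{C_0}{R_0}$.
\item If a maximal solution exists, it returns one.
\item If $\A$ has enough numerals, it halts if and only if an optimal pair exists.
\end{enumerate}
\end{Proposition}

\begin{proof}
1) The formula $C$ is the disjunction of the conditions in $R$, and each condition $\pi_T[t]$ implies $\Phi[t]$.
So $\pair{C}{R}$ is sound throughout.
Let $\pair{C'}{R'}$ be sound and $\I\models C'$.
By Lemma~\ref{lem:capture}, $\I$ contains a certificate, so $\I\models\exists y,b.\Psi$ by~\eqref{eq:psi}.
On return $\Psi\imp C$ is valid, and hence $\I\models C$.

2) Unless the algorithm halts earlier, $T$ eventually contains all terms of $C_0$ and $R_0$.
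After step 4, $C_0\imp C$ is then valid by Lemma~\ref{lem:capture}, and the test in step 2 succeeds.

3) Let $\pair{C_0}{R_0}$ be maximal.
Since $\Psi$ implies $\Dom$, it implies $C_0$.
The algorithm halts by 2).
Its result is optimal by 1), and therefore maximal.

4) One direction is 1).
For the other, let $\pair{C_0}{R_0}$ be optimal and suppose that $\Psi\land\neg C_0$ is satisfiable.
Solving its Ackermann reduction by numerals gives tuples $t,r$ of variable-free terms of $\A$ for which $\Psi[t,r]\land\neg C_0$ is satisfiable.
But $\pair{\Psi[t,r]}{t}$ is sound, which contradicts optimality.
So 2) applies.
\end{proof}

\begin{example}\label{ex:interval}
We adapt an example of~\cite{HB25}.
Let $\Uc=\{u\}$ and $\Phi:=y\simeq a\land(a\le u\le a'\imp p(u))$.
Over LRA, an interpretation with $a<a'$ contains no certificate, because a table leaves $p$ open somewhere in the interval.
The algorithm halts at the latest when $T$ contains $a$, $a'$ and $p(a)$, and its condition is equivalent to $a'<a\lor(a\simeq a'\land p(a))$.
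The result is optimal, and there is no maximal solution.
Over LIA, a certificate must list $p$ on the whole interval, so there is no certificate bound.
\end{example}

\begin{Remark}\label{rem:flat}
Suppose that no uncomputable occurs in an argument of a symbol from $\Co$.
Then for given $\I$ and $e$, the truth of $\forall\Uc.\Phi[e]$ depends only on the entries for the $n$ subterms of $\Phi$ with head in $\Co$.
So every admissible output has a certificate in $\I$, and $n$ is a certificate bound over any $\A$, including LIA.
This covers all problems in which $\Co$ consists of constants, where quantifier elimination in $\A$ applies directly.
\end{Remark}

\section{Projections and Certificate Bounds}\label{sec:projection}

We now supply the two ingredients of Algorithm~\ref{alg:main}: the formulas $\pi_L$ and the bound $K$.

\subsection{Universal Projection}\label{sec:universal}

Let $f_1(s_1),\dots,f_N(s_N)$ be the subterms of $\Phi$ with an uninterpreted head, ordered so that exactly the first $n$ have their head in $\Co$.
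Take a fresh variable $v_i$ for each.
For an expression $E$, obtain $E^*$ by replacing the outermost such subterms by their variables.
Define the $\A$-formula $\beta(y;a_1,v_1,\dots,a_n,v_n)$ as
\begin{multline*}
\exists (a_i,v_i)_{n<i\le N}.\ \neg\Phi^*\land\bigwedge_{i\le N}a_i\simeq s_i^*\\
\land\bigwedge_{f_i=f_j}(a_i\simeq a_j\imp v_i\simeq v_j).
\end{multline*}
A solution $(a_i,v_i)_{i\le n}$ of $\beta$ with $y=e$ is a \emph{counterexample} to $e$.
We also regard it as the table $\{f_i(a_i)\mapsto v_i\mid i\in[n]\}$.

\begin{Proposition}\label{prop:projection}
A table is a certificate for $e$ iff it clashes with every counterexample to $e$.
A formula $\pi_L$ satisfying~\eqref{eq:pi} can be computed from the problem and $L$.
\end{Proposition}

\begin{proof}
First, $\I$ falsifies $\forall\Uc.\Phi[e]$ iff it contains a counterexample to $e$.
Indeed, if some meaning of $\Uc$ falsifies $\Phi[e]$, then the values of the $s_i$ and $f_i(s_i)$ solve $\beta$.
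Conversely, take a counterexample contained in $\I$, with witnesses for $i>n$.
The congruence conditions allow us to interpret $\Uc$ so that $f_i(a_i)=v_i$ for all $i\le N$.
By induction each subterm $E$ of $\Phi$ has the value of $E^*$, so $\Phi[e]$ is false.

Two tables lie in a common interpretation iff they do not clash, which gives the first claim.
Consequently, a table $\{h_j(b_j)\mapsto z_j\mid j\in[k]\}$ is a certificate for $y$ iff it satisfies the $\A$-formula
\[
\Cert(y;b,z):=\forall a,v.\Big(\beta\imp\bigvee_{\substack{i\le n,\ j\le k\\ f_i=h_j}}(a_i\simeq b_j\land v_i\not\simeq z_j)\Big).
\]
Let $h_1(r_1),\dots,h_k(r_k)$ be the members of $L$ with head in $\Co$.
To obtain $\pi_L$, eliminate the quantifiers from $\Cert$, and substitute $r_j$ for $b_j$ and $h_j(r_j)$ for $z_j$.
\end{proof}

\subsection{Pinning Definable Sets}

A certificate shares a left side with each counterexample.
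We therefore study when finitely many points meet all tuples of a definable set.

Let $X_1,\dots,X_m$ be products of sorts and $D\subseteq X_1\times\dots\times X_m$.
A tuple $d$ \emph{avoids} sets $F_1,\dots,F_m$ if $d_i\notin F_i$ for all $i$.
We call $D$ \emph{free} if any finite sets $F_i\subseteq X_i$ are avoided by some $d\in D$.
For $m=0$ this says that $D$ is nonempty.
The following lemma is an effective form of a fact from the model theory of generic expansions~\cite{Winkler75,CP98}.
We prove it by a sunflower argument in the style of~\cite{ER60}.

\begin{Lemma}[Pins]\label{lem:pins}
Let $D$ be defined by an $\A$-formula $\delta$ with parameters $z$.
From $\delta$ one can compute a formula in $z$ expressing that $D$ is free, and formulas with parameters $z$ defining \emph{pin sets} $P_i\subseteq X_i$, such that for every value of $z$:
\begin{enumerate}
\item if $m\ge1$, then no $d\in D$ avoids $P_1,\dots,P_m$;
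\item if $D$ is not free, then all $P_i$ are finite.
\end{enumerate}
Moreover, if all infinite definable sets have the same infinite cardinality $\kappa$, then in a free $D$ some tuple avoids any given sets $F_i$ of cardinality less than $\kappa$.
\end{Lemma}

\begin{proof}
We use induction on $m$.
For $m=0$, the formula $\delta$ itself expresses freeness and the rest is trivial.
Let $m\ge 1$.
For $J\subseteq[m]$ and $c=(c_i)_{i\in J}$, let $D_c$ be the set of all $(d_i)_{i\notin J}$ that complete $c$ to a member of $D$.
Call $c$ \emph{rich} if $J\ne\emptyset$ and $D_c$ is free.
Call it a \emph{core} if it is rich and none of its proper restrictions is rich.
By induction, the cores with a given index set $J$ are defined by a formula that we can compute.
Let $P_i$ be the set of $i$-th components of the cores whose index set contains $i$.

Every $d\in D$ is rich, so it extends a core.
This proves 1).
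It also shows that $D$ is not free if there are only finitely many cores.

Suppose that there are infinitely many cores with some index set $J$.
Choose $J'\subseteq J$ maximal such that infinitely many of them have a common restriction $c'$ to $J'$.
The empty set qualifies and $J$ does not, so $J'$ exists and $J'\ne J$.
Let $Z$ be the infinite set of cores with index set $J$ that extend $c'$.
By maximality, for $i\in J\setminus J'$ each element of $X_i$ is the $i$-th component of only finitely many members of $Z$.
Given finite sets $F_i$, some $c\in Z$ therefore avoids them on $J\setminus J'$.
Since $D_c$ is free, some completion of $c$ also avoids them outside $J$.
Hence $D_{c'}$ is free.
If $J'$ were nonempty, $c'$ would be a rich proper restriction of a core.
So $J'=\emptyset$ and $D$ is free.

Thus $D$ is free iff some $P_i$ is infinite.
This gives 2), and eliminating $\exists^\infty$ gives the formula for freeness.

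For the last claim, let $D$ be free and take $J$ and $Z$ as above, so that $J'=\emptyset$.
The set $Z$ is infinite and definable, so $|Z|=\kappa$.
Each element of each $F_i$, $i\in J$, rules out finitely many members of $Z$.
Hence some $c\in Z$ avoids the $F_i$ on $J$.
Now apply the induction hypothesis to $D_c$.
\end{proof}

\subsection{Computing the Bound}

\begin{Proposition}\label{prop:bound}
If $\A$ is uniformly finite, a certificate bound can be computed for every synthesis problem.
\end{Proposition}

\begin{proof}
For $J\subseteq[n]$ let $\delta_J:=\exists(v_i)_{i\notin J}.\beta$.
We read $\delta_J$ as defining a set of tuples $(a_i)_{i\notin J}$, with parameters $y$ and $(a_i,v_i)_{i\in J}$.
Apply Lemma~\ref{lem:pins} to these $2^n$ formulas.
By uniform finiteness we can compute $B$ such that, for every $J$ and all parameters for which the defined set is not free, its pin sets have at most $B$ elements in total.
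We claim that $K:=(B+1)^n$ is a certificate bound.

Let $\sigma\subseteq\I$ be a certificate for $e$.
For a partial tuple $\rho=(a_i)_{i\in J}$, let $D_\rho$ be the set defined by $\delta_J$ with $y=e$ and with $v_i=f_i^\I(a_i)$ for $i\in J$.

\emph{No $D_\rho$ is free.}
Let $F_i$ be the set of arguments at which $\sigma$ has an entry for $f_i$.
A tuple of $D_\rho$ avoiding these sets would give a counterexample to $e$ that does not clash with $\sigma$.
Indeed, its entries with index in $J$ belong to $\I$, and $\sigma$ has no entry at the other left sides.
This contradicts Proposition~\ref{prop:projection}.
The rest of the proof does not use $\sigma$.

\emph{The tree.}
The root is the empty tuple.
The children of a node $\rho$ with index set $J$ are its extensions by one component $a_i$, where $i\notin J$ and $a_i$ lies in the $i$-th pin set of $D_\rho$.
To such a child we attach the entry $f_i(a_i)\mapsto f_i^\I(a_i)$.
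The tree has depth at most $n$ and degree at most $B$.
So the attached entries form a table $\tau\subseteq\I$ with $|\tau|\le K$.

\emph{The table $\tau$ is a certificate for $e$.}
Suppose that a counterexample $(a_i,v_i)_{i\le n}$ to $e$ does not clash with $\tau$.
We descend from the root through nodes $\rho=(a_i)_{i\in J}$ such that $v_i=f_i^\I(a_i)$ for all $i\in J$.
At such a node, $(a_i)_{i\notin J}\in D_\rho$.
If $J\ne[n]$, then by Lemma~\ref{lem:pins} some $a_i$ with $i\notin J$ lies in its pin set and yields a child.
The entry attached to that child does not clash with the counterexample, so $v_i=f_i^\I(a_i)$ and we can continue.
We reach $J=[n]$, where $D_\rho$ is nonempty and hence free.
This is a contradiction.
\end{proof}

\begin{Remark}
For LRA one can take $K=2^{O(|\Phi|^3)}$.
Fixing the Boolean variables and the signs of the linear atoms of $\beta$ splits every $D_\rho$ into $2^{O(|\Phi|^2)}$ convex sets.
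A nonempty convex set covered by finitely many affine subspaces lies in one of them.
So if $D_\rho$ is not free, one component is constant on each convex piece.
These constants can replace the pin sets in the tree, which gives $B=2^{O(|\Phi|^2)}$.
Exponential growth is unavoidable: the specification that $p(u_1,\dots,u_m)$ holds whenever all $u_i\in\{0,1\}$ needs $2^m$ entries.
\end{Remark}

\section{Unique and Finite-Valued Functions}\label{sec:unique}

For LRA with uninterpreted functions, \cite{HB25} gives a terminating search that finds a computable term $t$ whenever a conjunction of literals entails $y\simeq t$.
We obtain termination for the whole synthesis problem, assuming only that the number of admissible outputs is finite.
We then allow quantifiers in the specification.

\subsection{Termination}

We say that $\A$ has \emph{explicit roots} if for each $\A$-formula $\theta(x;z)$ there are finitely many \emph{root terms} $t(z)$ of $\A$ such that, whenever $\{x\mid\theta(x;c)\}$ is finite, each of its elements is one of the values $t(c)$.
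Such a structure is uniformly finite.
LRA has explicit roots: eliminate the quantifiers, and solve the boundary equation of each atom for $x$.
For pure equality the parameters themselves are the root terms.

\begin{Theorem}\label{thm:finite}
Let $\A$ be effective and have explicit roots.
Suppose that no interpretation contains certificates for infinitely many values, as is the case when $\forall\Uc.\Phi$ has finitely many solutions $y$ in each interpretation.
Then an optimal pair exists, and Algorithm~\ref{alg:main} returns one.
\end{Theorem}

\begin{proof}
We construct a finite set $T^*$ of computable terms such that $\Psi\imp\bigvee_t\pi_{T^*}[t]$ is valid, with $t$ ranging over tuples from $T^*$.
The cases $\pi_{T^*}[t]\to t$ form a sound pair, so the theorem then follows from Proposition~\ref{prop:algorithm}.

Let $y=(y_1,\dots,y_m)$, and let $h_1,\dots,h_k$ list each symbol of $\Co$ exactly $K$ times.
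Let $\gamma(y;b,z)$ be the conjunction of $\Cert(y;b,z)$ and the statement that the entries $h_j(b_j)\mapsto z_j$ do not clash.
For $G\subsetneq[m]$ and $J\subseteq[k]$, let $\gamma_{G,J}:=\exists(z_j)_{j\notin J}.\gamma$.
It defines a set of tuples with components $y_l$ for $l\notin G$ and $b_j$ for $j\notin J$.
Its other free variables are parameters.

Consider the pin sets that Lemma~\ref{lem:pins} gives for all $\gamma_{G,J}$, and for all $\delta_J$ from Proposition~\ref{prop:bound}.
Let $\Gamma$ be a finite set containing root terms for all coordinate projections of these pin sets.
Put $T_0:=\emptyset$.
Obtain $T_{i+1}$ from $T_i$ by adding all instances of members of $\Gamma$ by terms from $T_i$, then all applications of a symbol from $\Co$ to the terms now present, and then all subterms.
Let $T^*:=T_{m+k+n}$.
In any interpretation, this construction has the following property.
\begin{quote}
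$(*)$ If one of these pin sets is finite and its parameters are values of terms in $T_i$, then each of its elements is the value of a tuple $r$ from $T_{i+1}$ such that $T_{i+1}$ contains all well-sorted terms $h(r)$, $h\in\Co$.
\end{quote}

Now let $\I\models\exists b.\Psi[e,b]$.
Then $\I$ contains a certificate $\sigma=\{h_j(b_j)\mapsto z_j\mid j\in[k]\}$ for $e$.
Let $E_{G,J}$ be the set defined by $\gamma_{G,J}$ with the parameters taken from $e$ and $\sigma$.

\emph{No $E_{G,J}$ is free.}
Otherwise, choose an infinite sequence of its tuples, each avoiding all arguments in $\sigma$ and all components of the earlier tuples.
The $i$-th tuple yields a value $e^i$ and a certificate $\sigma^i$ for $e^i$.
These tables share their entries with index in $J$.
The other entries of $\sigma^i$ have arguments that occur in no earlier table.
So the union of the $\sigma^i$ has no clash and extends to an interpretation.
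The $e^i$ are pairwise different because $G\ne[m]$.
This contradicts the hypothesis.

\emph{The value $e$ is named by terms.}
Start with $G=J=\emptyset$.
Suppose that $G\ne[m]$ and that the parameters of $E_{G,J}$ are values of terms in $T_i$.
The remaining $e_l$ and $b_j$ form a tuple of $E_{G,J}$, so one of them lies in a finite pin set.
Add its index to $G$ or to $J$, respectively.
By $(*)$, the new parameters are values of terms in $T_{i+1}$.
After at most $m+k$ rounds we have $G=[m]$.
So $e$ is the value of a tuple $t$ from $T_{m+k}$.

\emph{A certificate is named by terms.}
Build the tree from the proof of Proposition~\ref{prop:bound} for $\I$ and $e$.
By $(*)$ and induction on $d$, the entry attached to a node of depth $d$ belongs to $\I|T_{m+k+d}$, and its arguments and its value are values of terms in $T_{m+k+d}$.
Hence $\tau\subseteq\I|T^*$, and $\I\models\pi_{T^*}[t]$.
\end{proof}

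If the problem also satisfies the condition of Remark~\ref{rem:flat}, then $\Dom$ is equivalent to $\exists y,b.\Psi$.
In that case the returned pair is always a maximal solution.

\subsection{Quantified Specifications}

Let $\Theta[y]$ be any first-order formula over $\A$ and $\Co$.
Define sound pairs and maximal solutions for $\Theta$ as in Definition~\ref{def:solution}, with $\Theta$ in place of $\forall\Uc.\Phi$.
This extends the earlier setting, since $\forall\Uc.\Phi$ is equivalent to $\forall a.\neg\beta(y;a_1,f_1(a_1),\dots,a_n,f_n(a_n))$.
Call $\Theta$ \emph{single-valued} if it has at most one solution $y$ in each interpretation.

Over the reals, even soundness is now not semi-decidable: $\pair{\top}{0}$ is sound for $y\simeq0\land\psi$ iff the sentence $\psi$ is valid (see Proposition~\ref{prop:reals}).
Solutions can nevertheless be found.

\begin{Theorem}\label{thm:quantified}
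Let $\A$ be effective, uniformly finite and of infinite cardinality $\kappa$, and let all its infinite definable sets have cardinality $\kappa$.
Then there is an algorithm that returns a maximal solution for every single-valued $\Theta$ that has one.
If $\A$ also has explicit roots, this algorithm halts on every single-valued $\Theta$.
\end{Theorem}

The cardinality assumption holds for LRA, NRA and all countably infinite structures.
We keep the assumptions of the first sentence of the theorem for the rest of this section.

Call $\I$ \emph{generic} if the following holds for every quantifier-free $\varphi[x,u]$ over $\A$ and $\Co$, with tuples $x,u$ of variables: whenever $\I\models\forall u.\varphi[e,u]$, then $\I$ contains a certificate for $e$ in the problem $\langle\varphi,u,x\rangle$.
The next lemma adapts Winkler's construction~\cite{Winkler75} to the fixed domain $\A$.

\begin{Lemma}\label{lem:generic}
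\begin{enumerate}
\item Every table lies in a generic interpretation.
Hence a quantifier-free formula that holds in all generic interpretations, under all assignments, is valid.
\item From $\Theta$ one can compute a quantifier-free $\Phi[y,u]$ such that $\Theta$ and $\forall u.\Phi$ are equivalent in all generic interpretations.
\end{enumerate}
\end{Lemma}

\begin{proof}
1) List all pairs $(\varphi,e)$ in a sequence of length $\kappa$, and start from the given table.
At stage $\alpha<\kappa$ we have a clash-free set $\sigma_\alpha$ of entries.
If the $\alpha$-th pair has a counterexample that does not clash with $\sigma_\alpha$, add one.
At limit stages take unions.
Each stage adds finitely many entries, so $|\sigma_\alpha|<\kappa$.
Finally extend the union of all stages to an interpretation $\I$.

Let $\I\models\forall u.\varphi[e,u]$, where $(\varphi,e)$ is the $\alpha$-th pair.
Then nothing was added at stage $\alpha$, so every counterexample clashes with $\sigma_\alpha\subseteq\I$.
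As in the proof of Proposition~\ref{prop:bound}, no tuple of any $D_\rho$ avoids the arguments used in $\sigma_\alpha$.
By the last claim of Lemma~\ref{lem:pins}, no $D_\rho$ is free.
The tree of that proof now gives a certificate for $e$ inside $\I$.
So $\I$ is generic.

If a quantifier-free formula fails in some interpretation, it also fails in a generic interpretation that contains the entries for its subterms.

2) By~\eqref{eq:psi}, in generic interpretations $\forall u.\varphi[x,u]$ is equivalent to the existential formula $\exists b.\Psi[x,b]$ of the problem $\langle\varphi,u,x\rangle$.
We can compute this formula by Proposition~\ref{prop:bound}.
By negation, existential formulas likewise become universal ones.
Put $\Theta$ in prenex form.
Convert its innermost quantifier block, merge it with the next block, and repeat until one universal block remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantified}]
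Compute $\Phi$ by Lemma~\ref{lem:generic} and run Algorithm~\ref{alg:main} on $\langle\Phi,u,y\rangle$.

Let $\pair{C_0}{R_0}$ be a maximal solution for $\Theta$.
The quantifier-free formulas $C_0\imp\Phi[R_0,u]$ and $\Psi\imp C_0$ hold in all generic interpretations, so they are valid.
By Proposition~\ref{prop:algorithm}, the algorithm halts with a pair $\pair{C}{R}$ that is optimal for $\Phi$.
In particular, $C_0\imp C$ is valid.

Let $\I$ be generic and $\I\models C$.
Then $\Theta[R]$ holds in $\I$, hence so does $C_0$, and hence so does $\Theta[R_0]$.
As $\Theta$ is single-valued, $R$ and $R_0$ agree in $\I$.
By Lemma~\ref{lem:generic}, $C\imp(C_0\land R\simeq R_0)$ is valid.
So $C$ is equivalent to $C_0$, and under this condition $R$ equals $R_0$ in \emph{every} interpretation.
Thus $\pair{C}{R}$ is a maximal solution for $\Theta$.

For the second claim, suppose that an interpretation contains certificates for two different values.
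Their union lies in a generic interpretation, where $\Theta$ would have two solutions.
This is impossible, so Theorem~\ref{thm:finite} applies.
\end{proof}

\section{Limits of Completeness}\label{sec:limits}

We use deterministic counter machines, started with all counters zero.
Each instruction either increments a counter, or tests a counter for zero and decrements it otherwise.
These machines compute all partial recursive functions, and two counters suffice to simulate a Turing machine~\cite{Minsky67}.
So halting is undecidable for two-counter machines.
Also, if there are two halting states $q_0$ and $q_1$, no decidable set separates the machines that halt in $q_0$ from those that halt in $q_1$.

\subsection{Structures That Are Not Uniformly Finite}

Undecidability of $\Dom$ does not by itself rule out a complete algorithm, as the reals show.
We need hard problems \emph{all} of which have a maximal solution.

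\begin{Proposition}\label{prop:lower}
If $\A$ is effective and not uniformly finite, then no algorithm is complete, even for problems with unique outputs.
\end{Proposition}

\begin{proof}
Let $\theta(x;z)$ have arbitrarily large finite solution sets.
Let $S(x;z)$ be a quantifier-free equivalent of $\theta\land\neg\exists^\infty x.\theta$.
All solution sets of $S$ are finite.
The set $W$ of their sizes is infinite, and it is decidable because the theory of $\A$ is.

Given a machine $M$, build a machine $M'$ with two phases.
The first phase runs $M$ and increments a clock counter after each instruction.
If $M$ halts after $t$ instructions, $M'$ enters the second phase after $2t$ steps, with $t$ in the clock.
It then searches for some $w\in W$ with $w>2t$, makes at least $w$ further steps, and halts in a state of the second phase.
Let $H$ be the set of $m\ge1$ such that $M'$ makes at least $m-1$ steps and is then in the second phase.
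If $M$ does not halt, $H$ is empty.
If $M$ halts, $H$ is finite and contains $w$.

Let $\Co$ consist of a tuple $c$ of constants for $z$, constants $o$ and $\ell$, a unary function $s$, a binary predicate $\prec$, a unary function $g_j$ for each counter of $M'$, and a unary predicate $p_q$ for each state.
Write $\In(x)$ for $S(x;c)$.
Let $\Uc=\{u_1,u_2,u_3\}$.
The quantifier-free formula $\chi$ asserts $\In(o)$ and $\In(\ell)$.
Under the premise $\In(u_1)\land\In(u_2)\land\In(u_3)$, it also asserts the matrices of the following universal conditions on the set $\In$.
\begin{enumerate}
\item The relation $\prec$ is a strict linear order with least element $o$ and greatest element $\ell$.
For $u\ne\ell$, the element $s(u)$ lies in $\In$ and is the immediate successor of $u$.
\item Each $g_j(u)$ lies in $\In$, and exactly one $p_q(u)$ holds.
At $o$ the state is initial and all $g_j(o)$ equal $o$.
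\item For $u\ne\ell$, the state at $u$ is not halting, and the state and counters at $s(u)$ result from its instruction.
Here a zero test is $g_j(u)\simeq o$.
An increment is $g_j(s(u))\simeq s(g_j(u))$.
A decrement is $g_j(s(u))\not\simeq\ell\land s(g_j(s(u)))\simeq g_j(u)$.
The other counters are copied.
\item The state at $\ell$ belongs to the second phase.
\end{enumerate}
Put $\Phi:=y\simeq o\land\chi$.

Suppose that $\forall\Uc.\chi$ holds and that $\In$ has $m$ elements.
By 1), these are $o,s(o),\dots,s^{m-1}(o)=\ell$, and we identify them with $0,\dots,m-1$.
After $i$ steps of $M'$ each counter is at most $i$, so no increment is applied to $\ell$.
By induction, 2) and 3) force position $i$ to carry the configuration of $M'$ after $i$ steps.
By 4), $m\in H$.
Conversely, for $m\in H\cap W$ the run of $M'$ provides a model of $\forall\Uc.\chi$.
So $\Dom$ is satisfiable iff $M$ halts.

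Let $U_m:=\{s^i(o)\mid 0\le i<m\}$.
By the above, $\Dom$ is equivalent to the finite, possibly empty, disjunction
\[
\bigvee_{m\in H}\Big(\forall x.\big(\In(x)\Leftrightarrow\bigvee_{r\in U_m}x\simeq r\big)\land\bigwedge_{r\in U_m^3}\chi[r/\Uc]\Big).
\]
The variable $x$ occurs under no uninterpreted symbol, so its quantifier can be eliminated in $\A$.
Call the result $C_0$.
Then $\pair{C_0}{o}$ is a maximal solution, whether or not $M$ halts.

A complete algorithm would therefore always return a quantifier-free condition equivalent to $\Dom$.
Testing it for satisfiability would decide whether $M$ halts.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{LIA}

Over the integers a much smaller signature is enough.

\begin{Proposition}\label{prop:lia}
Over LIA no algorithm is complete, even for problems with unique outputs in which $\Co$ is one unary predicate $p$ and $\Uc$ is one integer constant $u$.
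\end{Proposition}

\begin{proof}
Let $M$ have two counters and states $0,\dots,Q-1$, with initial state $0$.
Code state $q$ with counters $i,j$ at time $t$ by $Q\cdot2^i3^j7^t+q$.
The initial code is $Q$.
A step multiplies $2^i3^j7^t$ by at least $7/3$, so the codes increase strictly along the run.

Using division and remainder by constants, we can write a formula $\mathit{halt}(u)$ that recognizes halting codes, and finitely many guards $G_k(u)$ with terms $r_k(u)$.
On a halting code no guard holds.
On any other code exactly one holds, and its term is the next code.
Let $\Phi$ be the conjunction of $Q\le y$, of $p(Q)$, and of
\begin{multline*}
(0\le u\le y\land p(u))\imp\Big((\mathit{halt}(u)\imp u\simeq y)\\
\land\bigwedge_k\big(G_k(u)\imp r_k(u)\le y\land p(r_k(u))\big)\Big).
\end{multline*}
If $\forall u.\Phi$ holds, then all codes of the run satisfy $p$ and are at most $y$.
So the run is finite, and $y$ is its last code $N$.

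If $M$ does not halt, $\pair{\bot}{0}$ is therefore a maximal solution.
If $M$ halts, $\pair{\bigwedge_{i=0}^N\Phi[N/y,i/u]}{N}$ is one, and its condition holds when $p$ is the set of codes of the run.
As before, a complete algorithm would decide halting.
\end{proof}

\subsection{LRA and NRA}

On a problem without a maximal solution, Algorithm~\ref{alg:main} may diverge, or it may return a pair that is only optimal.
A complete algorithm cannot avoid diverging on some such problems and halting on others.
Nor can uniqueness in Theorem~\ref{thm:quantified} be relaxed to finiteness.

\begin{Proposition}\label{prop:reals}
Let $\A$ be LRA or NRA.
\begin{enumerate}
\item The problems that have a maximal solution are not recursively enumerable.
Neither are the problems for which $\pair{\bot}{0}$ is a maximal solution.
\item No complete algorithm halts on all problems.
\item No algorithm is complete for first-order specifications $\Theta$ with at most two solutions in each interpretation.
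\end{enumerate}
\end{Proposition}

\begin{proof}
Let $M$ be a two-counter machine with halting states $q_0,q_1$.
For each state $q$ take a computable predicate $p_q(x)$, where $x=(x_0,x_1,x_2)$ holds the time and the counters.
Let the quantifier-free formula $\mu(x)$ assert that the predicate of the initial state holds at $(0,0,0)$.
Let it also assert, for each transition from $q$ to $q'$, that $p_q(x)$ and the test of the transition imply $p_{q'}$ at time $x_0+1$ with the updated counters.
Every model of $\forall x.\mu$ contains the run of $M$.
The interpretation $\I_M$ that consists of exactly this run is such a model.
Let
\[
\nu(x,z):=\mu(x)\land\bigwedge_q(p_q(x)\imp x_0\le z).
\]
The sentence $\exists z.\forall x.\nu$ is satisfiable iff $M$ halts, and then it holds in $\I_M$.

1) Take $\Phi:=\nu(\Uc,y)$, with three uncomputable constants.
No table is a certificate for any $e$, as we can extend it by making some $p_q$ true at a new point with time above $e$.
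By Lemma~\ref{lem:capture}, every sound pair has an unsatisfiable condition.
So a maximal solution exists iff $\Dom$ is unsatisfiable, that is, iff $M$ does not halt.
In that case $\pair{\bot}{0}$ is one.

2) Take $\Uc=\emptyset$ and $\Phi:=\neg\mu(y)\lor p_{q_0}(y)\lor p_{q_1}(y)$, with $y$ a triple.
If $M$ halts, let $r_0,\dots,r_t$ be the triples of its run.
Then $\bigvee_i\Phi[r_i]$ is valid, and the cases $\Phi[r_i]\to r_i$ give a maximal solution with a valid condition.
If $M$ does not halt, $\Dom$ fails in $\I_M$, so no sound pair has a valid condition.
It is decidable whether an output is a sound pair with a valid condition.
So a complete algorithm that always halts would decide whether $M$ halts.

3) For $i\in\{0,1\}$ let $A_i:=\exists z.\forall x.(\nu(x,z)\land\neg p_{q_{1-i}}(x))$.
This sentence is satisfiable iff $M$ halts in $q_i$, and then it holds in $\I_M$.
Put
\[
\Theta:=(y\simeq0\land\neg A_0)\lor(y\simeq1\land\neg A_1).
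\]
Some $A_i$ is unsatisfiable, and for that $i$ the pair $\pair{\top}{i}$ is a maximal solution.
Let $\pair{C}{R}$ be any maximal solution, so that $C$ is valid.
We can evaluate $R$ in $\I_M$, because its real terms have rational values and each atom $p_q(r)$ is decided by a bounded simulation of $M$.
If $M$ halts in $q_i$, the value is $1-i$.
A complete algorithm would thus separate the two sets of halting machines.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph*{Synthesis}
The problem, the notion of a maximal solution and the outer loop of Algorithm~\ref{alg:main} come from Hozzov\'a and Bj{\o}rner~\cite{HB25}.
Their algorithm is guided by models and is implemented on top of Z3.
Its stopping test asks whether $\forall\Uc.\Phi\land\neg C$ is unsatisfiable.
By Proposition~\ref{prop:reals}, this is not semi-decidable for LRA with uninterpreted functions, even for $C=\bot$.
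They also exhibit an integer problem that has no finite maximal solution.
Propositions~\ref{prop:lower} and~\ref{prop:lia} show more: solutions that do exist cannot always be found.

Completeness in our sense is the completeness under realizability of Hajdu et al.~\cite{HHKW26}, who refine the calculus of~\cite{HKNV23} for total functions in first-order logic with equality.
Without uninterpreted functions, synthesis procedures are known for linear arithmetic~\cite{KMPS10}, and the complexity of the integer case is studied in~\cite{ABCZ25}.
Akshay et al.~\cite{ACGJ26} treat NRA specifications that are not realizable on all inputs.
Their programs work on rationals, may contain loops, and call no uninterpreted functions.

\paragraph*{Projections}
The formula $\pi_L$ combines Ackermann's reduction with quantifier elimination, as in hierarchical symbol elimination~\cite{Sofronie25}.
Uniform interpolants, or covers, exist for LRA with uninterpreted functions~\cite{GM08,CGGMR20,Sofronie25} and offer another way to remove uncomputables there.
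Calvanese et al.~\cite{CGGMR20} obtain them by making implicitly defined values explicit, an idea related to Theorem~\ref{thm:finite}.

Theorem~\ref{thm:main} also applies where uniform interpolants do not exist.
Over NRA with a predicate $p$ and a function $f$, let $\theta$ be a ground consequence of $\exists u.(u^2\simeq2\land p(u))$.
Then $\theta$ holds when $f$ is zero and $p$ is empty, since it then reads $p$ only at rationals.
It still holds after we set $f(r):=\sqrt2$ at a rational $r$ that it does not read.
So $\theta$ does not imply the consequence $f(r)^2\simeq2\imp p(f(r))\lor p(-f(r))$, and there is no strongest ground consequence.

\paragraph*{Generic expansions}
Uniform finiteness is the condition under which Winkler~\cite{Winkler75} obtains a model companion when new symbols are added to a model-complete theory; see also Chatzidakis and Pillay~\cite{CP98}.
Lemmas~\ref{lem:pins} and~\ref{lem:generic} and Proposition~\ref{prop:bound} are effective counterparts of that theory, and we do not claim its ideas as new.
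The tree in Proposition~\ref{prop:bound} resembles the use of certificates for generic oracles by Blum and Impagliazzo~\cite{BI87}.
Our contribution is the synthesis results built on these tools, together with the matching impossibility results.

\paragraph*{Undecidability}
Arithmetic with uninterpreted predicates is highly undecidable~\cite{Halpern91}.
Horbach, Voigt and Weidenbach~\cite{HVW17} prove undecidability of the universal fragment over both the integers and the reals, and our machine encodings are of a familiar kind.
The additional requirement in Propositions~\ref{prop:lower} and~\ref{prop:lia} is that $\Dom$ be equivalent to a quantifier-free formula in every instance.
It is this requirement that separates the integers from the reals.

\section{Conclusions}

For effective background structures with uninterpreted functions, uniform finiteness is exactly the condition under which partial function synthesis with uncomputable symbols has a complete algorithm.
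This settles the question positively for LRA and NRA, and negatively for LIA.
For LRA the algorithm finds an optimal pair whenever there is one, and it always halts on finite-valued specifications.
Over the reals, unique functions can be synthesized from arbitrary first-order specifications whenever a maximal solution exists.

Two questions remain open here.
One is whether the stopping test can be built lazily from model-based projections, so that it fits into the implementation of~\cite{HB25}.
The other is the complexity of the finite-valued case, for which we have proved termination but no useful bound on the size of the program.

\end{document}
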